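# HotLedger: Tight Space Bounds for Counting Hot Items in Random-Order Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An item is hot if it makes up at least a $1/k$ fraction of a data stream. HeavyGuardian and related structures count hot items almost exactly in experiments. We determine how accurately any one-pass algorithm can count all hot items, with constant success probability, when the stream is in random order and both its length and the universe size lie between $k^{1+\Omega(1)}$ and $k^{O(1)}$. Exact counting takes $\Theta(k\log^2k)$ bits. Additive error $r\ge1$ takes $\Theta(k\log k\,(1+\frac{\log\log k}{r}))$ bits. Hence the best error achievable with $O(k)$ words is $\Theta(\log\log k)$. For algorithms that never over-estimate, such as the heavy part of basic HeavyGuardian, the best error is $\Theta(\log k)$, which is exponentially larger. On i.i.d. Zipfian streams with fixed skewness below 1 and polynomially many hot items, the best error for unrestricted algorithms falls to $(\frac12+o(1))\log^*k$.

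## 1. INTRODUCTION

### 1.1 Background and Motivation

HeavyGuardian [1] stores hot items with their IDs in a heavy part and sends the other items to small counters in a light part. Its authors prove that the heavy part of the basic version never over-estimates (Theorem 1 of [1]). They also derive an error bound for Zipfian streams, assuming that the hottest items already occupy the heavy part (Theorem 2 of [1]). In their experiments, the error on heavy hitters is up to nine orders of magnitude below that of Space-Saving [2].

How much further can such results go? Worst-case theory gives no useful answer. It guarantees error $N/k$ with $k$ counters on a stream of length $N$, and it rules out exact counting in small space. In random order, however, every hot item reveals itself early and can be counted exactly from then on. The only difficulty is one that [1] points out: every hot item starts out looking cold. Its first occurrences must be remembered together with those of many items that will never matter. We determine the memory this requires, and the extra cost of promising never to over-estimate.

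**The problem.** Fix a constant $\eta\in(0,\frac12]$. A stream consists of $N$ items from $[U]$. Throughout the paper, $k$ is sufficiently large and

$$k^{1+\eta}\le N,\,U\le k^{1/\eta}.\tag{1}$$

A word has $\Theta(\log k)$ bits. Item $x$ has frequency $f_x$ and is *hot* if $f_x\ge N/k$.

A one-pass algorithm outputs at most $2k$ items with estimates $\hat f_x$. It has *error $r$*, for an integer $r\ge0$, if with probability at least $2/3$ every hot item is listed and satisfies $|\hat f_x-f_x|\le r$. We consider three settings.

- **Random order.** The guarantee must hold for every multiset of items, presented in uniformly random order. It then also holds on every i.i.d. stream.
- **No over-estimation.** In addition, every listed estimate satisfies $\hat f_x\le f_x$, for every input and every choice of random bits.
- **Zipfian streams.** Items are drawn i.i.d., and the item of rank $i\in[U]$ has probability $p_i\propto i^{-\alpha}$. The assignment of items to ranks is arbitrary and unknown. We fix $\alpha\in(0,1)$ and assume $U^{1-\alpha}\le k^{1-\eta}$, which ensures polynomially many hot items. The default skewness in [1] is $0.6$.

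Hidden constants may depend on $\eta$ and $\alpha$.

### 1.2 Our Proposed Solution

Our algorithm, HotLedger, avoids storing the IDs of most early items. It adds their occurrences to a small linear sketch, the *ledger*, which becomes far too full to decode. In a long random-order stream, an item that occurs twice early is very likely to return. When it does, it brings its ID, and we subtract it from the ledger. After enough returns the ledger can be decoded.

The matching lower bound hides some hot items among many *warm* items, which initially arrive at the same rate. A small memory cannot recognize a typical one of them when it returns. Several of its occurrences can therefore be erased while the same sequence of memory states remains plausible. A counting argument turns this ambiguity into failure.

### 1.3 Main Contributions

1. We determine the space needed for every error $r$ in random order (Theorems 1 and 3, Corollary 1).
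2. We do the same under no over-estimation (Theorem 2).
3. On Zipfian streams, we show that each unit of error buys two iterated logarithms of space, and no more (Theorem 4).

**Table 1: Main results, under (1).** $C$ is any sufficiently large constant, and $\log^{(j)}$ is the $j$-fold logarithm.

| Setting | Bits needed for error $r$ | Least error with $Ck$ words |
|---|---|---|
| No over-estimation | $\Theta(k\log k\,(1+\frac{\log k}{r+1}))$ | $\Theta(\log k)$ |
| Random order | $\Theta(k\log^2k)$ if $r=0$; $\Theta(k\log k\,(1+\frac{\log\log k}{r}))$ if $r\ge1$ | $\Theta(\log\log k)$ |
| Zipfian streams | $\Theta(k\log k\cdot\log^{(2r+1)}k)$ for fixed $r$ | $(\frac12+o(1))\log^*k$ |

## 2. BACKGROUND

### 2.1 Heavy Hitters in Arbitrary Order

On $T$ arrivals, the Misra–Gries summary [3] with $m$ counters never over-estimates, and it under-estimates by at most $T/(m+1)$. Items that it does not store have estimate 0. Berinde et al. [4] sharpen this to a bound in terms of the tail of the distribution. Bhattacharyya, Dey and Woodruff [5] give optimal bit bounds for error $\varepsilon N$. Indyk, Narayanan and Woodruff [6] study one-sided error on worst-case inputs. All these guarantees scale with a norm of the frequency vector or of its tail.

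### 2.2 Heavy Hitters in Random Streams

Demaine, López-Ortiz and Munro [7] study the identification of frequent items in stochastic streams. Braverman, Garg and Woodruff [8] find $\ell_2$ heavy hitters in random order and estimate them up to relative error. Lower bounds for the needle problem [9, 10] concern detecting one frequent item. In our range of parameters, detection already takes only $O(k)$ words.

More recently, Ben Mazziane et al. [11] compute the limiting error of Elastic Sketch on i.i.d. streams, normalized by the stream length. Schmierer and Bercea [12] report near-perfect recovery of hot frequencies in experiments.

We know of no earlier tight bounds for additive error independent of $N$. The best baseline we know is to freeze a Misra–Gries summary after a short prefix, which gives error $O(\log k)$ with $O(k)$ words (Section 3.1).

### 2.3 Techniques We Build On

Small counters that absorb cold items appear in multistage filters [13] and Cold Filter [14], and they resemble the light part of [1]. Counter Braids [15] decodes compressed counts once the IDs are supplied. Our ledger is a standard Reed–Solomon syndrome, and recovering a sparse difference from such a sketch is the idea behind set reconciliation [16]. Cascades of Bloom filters appear in [17]. Iterated logarithms arise from successive filtering in the round–communication tradeoff for sparse set disjointness [18].

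Lemma 2 uses the usual superadditivity of information [19]. The lower bound in Theorem 2 adapts the covering argument for approximate membership [20].

## 3. THE HOTLEDGER ALGORITHM

Let $L=\lceil\log_2k\rceil$ and $T=16kL$. The *prefix* consists of the first $T$ arrivals, and $c_x$ is the count of $x$ in it.

Hash functions are drawn independently from universal families and take $O(\log k)$ bits each. A subset of $[F]$ with at most $d\le F$ elements is stored in $O(d\ln(eF/d))$ bits by Elias-coding its gaps.

### 3.1 HotLedger Basics

All our algorithms run a Misra–Gries summary with $2k$ counters on the prefix. The items it holds at the end of the prefix are the *candidates*. Their later occurrences are counted exactly, and they form the output list.

For a hot item, $c_x$ is hypergeometric with mean at least $16L$. The Chernoff bound for sampling without replacement gives $\Pr[c_x\le T/2k]\le e^{-2L}\le k^{-2}$. So with probability at least $1-1/k$, every hot item is a candidate. It remains to estimate $c_x$ for the candidates.

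The *frozen summary* does this with a second Misra–Gries summary of the prefix, using $\lceil T/(r+1)\rceil$ counters. It never over-estimates, has error $r$, and uses

$$O\Big(k\log k\,\big(1+\tfrac{\log k}{r+1}\big)\Big)\text{ bits.}\tag{2}$$

HotLedger improves on this for $r\ge1$. We may assume $r\le\log_2L$, since larger values of $r$ can use the algorithm for $\lfloor\log_2L\rfloor$.

### 3.2 Data Structure

HotLedger has three parts besides the candidates.

- The **light part** has $T$ counters, each capped at $r-1$, and a hash function $g:[U]\to[T]$.
- The **fingerprint table** stores pairs of a fingerprint and a count. Fingerprints are given by a hash function $\phi:[U]\to[TL^4]$.
- The **ledger** represents a vector $v\in\mathbb Z^U$ by the sums $\sum_xv_xx^j\bmod p$ for $0\le j<2k$. Here $p>\max(U,2T)$ is a prime with $O(\log k)$ bits.

Any $2k$ columns of this Vandermonde system are independent. Hence the ledger determines $v$ among the vectors with at most $k$ nonzero entries, all in $[-T,T]$. That vector can be found in $O(k\log k)$ bits of space, for instance by exhaustive search.

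### 3.3 Operations

**Initialization:** All counters are 0, the table is empty, and $v=0$.

**Insertion (arrivals $1$ to $T$):** There are three cases for an incoming item $x$.

*Case 1:* Counter $g(x)$ is below $r-1$. Increment it.

*Case 2:* The counter is at its cap and $\phi(x)$ is not in the table. Create the entry $(\phi(x),0)$. Abort if the table would exceed $40T/r$ entries.

*Case 3:* The counter is at its cap and $\phi(x)$ is in the table. Increment the count of that entry, and add 1 to $v_x$.

**Settlement (arrivals $T+1$ to $TL^2$):** If $x$ arrives and the table has an entry $(\phi(x),d)$, subtract $d$ from $v_x$ and delete the entry. If $x$ is a candidate, record $d$ as its *refund*. By (1), $TL^2\le N$.

**Query:** Decode $v$. For a candidate $x$, report the sum of $v_x$, its refund (0 if it has none), and its count after the prefix.

**Example:** Let $r=2$, and suppose that $x$ occurs five times in the prefix with no hash collisions. The light part absorbs one occurrence, the next creates an entry, and three enter the ledger. When $x$ returns, these three are removed. If $x$ is a candidate, they become its refund.

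## 4. MATHEMATICAL ANALYSIS

We first prove the error bound of HotLedger. We then define the hard streams and use them to prove the lower bounds.

### 4.1 The Error Bound of HotLedger

**THEOREM 1.** *Assume (1). For $r\ge1$, HotLedger has error $r$ in random order and uses $O(k\log k\,(1+\frac{\log\log k}{r}))$ bits.*

PROOF. *Space.* The light counters and table counts sum to at most $T$, so they take $O(T)$ bits in unary. The fingerprints take $O(\frac Tr\log(rL))=O(\frac Tr\log L)$ bits. The ledger and the candidates take $O(k\log k)$ bits.

*Aborting.* An item passes the light part only if at least $r$ prefix arrivals hash to its counter. At most $2T/r$ items have $c_x\ge r/2$. For any other item, the other items must contribute more than $r/2$ arrivals. Their expected contribution is at most 1, so this has probability at most $2/r$. The expected number of distinct passing items is therefore at most $4T/r$. The algorithm aborts with probability at most $1/10$. Below we analyze the run without the abort rule.

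*Accuracy.* Let $u_x$ be the total added to $v_x$ during insertion. At most $r-1$ occurrences of $x$ fall in Case 1, and at most one falls in Case 2. Thus $c_x-r\le u_x\le c_x$. For a candidate, the final $v_x$ plus the refund equals $u_x$. All entries of $v$ lie in $[-T,T]$. It therefore suffices to show that the final $v$ has at most $k$ nonzero entries.

Call the first $TL^2$ arrivals the *window*. A *collision* is a pair of distinct items with equal fingerprints, one occurring in the prefix and the other in the window. The expected number of collisions is at most $T\cdot TL^2/(TL^4)=T/L^2$.

Call an item *missing* if it occurs at least twice in the prefix and nowhere else in the window. Condition on the multiset in the window, whose order is then uniform. An item with at least two occurrences in the window is missing with probability at most $L^{-4}$. So the expected number of missing items is at most $T/L^2$.

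Suppose that $x$ occurs in the window, is in no collision, and is not missing. If the table ever has an entry for $\phi(x)$, its count at the end of the prefix is $u_x$. If $u_x>0$, then $c_x\ge2$, so $x$ returns and $u_x$ is subtracted. Hence $v_x$ ends at 0.

The expected number of nonzero entries is thus at most $3T/L^2=O(k/L)$. By Markov's inequality, the total failure probability is at most $1/10+o(1)$. □

### 4.2 Hard Streams

In each lower bound we choose an input distribution and fix the random bits of the algorithm by averaging. So the bounds hold even if random bits are free. Let the algorithm use $S$ bits.

**LEMMA 1.** *In random order, every error $r$ requires $S=\Omega(k\log k)$.*

PROOF. Choose a uniformly random set of $\lfloor k/2\rfloor$ items and divide the stream among them as evenly as possible. All of them are hot. An output list contains at most $2^{2k}$ such sets. Hence $2^{S+2k}\ge\frac23\binom{U}{\lfloor k/2\rfloor}$, and (1) gives the claim. □

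For the remaining bounds, add the number of items read to the memory state, and freeze the state after $N$ items. The natural logarithm of the number of states is at most $S'=S+\ln(N+1)$.

Information is measured in nats. We use two standard facts about distributions $P$ and $Q$, an event $E$, and $t>0$:

$$P(E)\le\frac{\mathrm{KL}(P\|Q)+1}{\ln(1/Q(E))},\tag{3}$$

$$P\big(\ln\tfrac PQ>t\big)\le\frac{\mathrm{KL}(P\|Q)+1}{t}.\tag{4}$$

The first follows from data processing. The second follows from Markov's inequality, because $\mathbb E_P(\ln\frac QP)_+\le\mathbb E_P\frac QP\le1$.

**The construction.** There is a finite set of *sources*. Source $i$ has a label $X_i\in[U]$, which it emits according to a Poisson process of rate $\lambda_i$. The label vector $X$ is either i.i.d. uniform or a uniform permutation of $[U]$. In addition, *noise* emits each item of $[U]$ at rate $\nu=n/U$. All the processes are independent of each other and of $X$. The total rate is $\Lambda=n+\sum_i\lambda_i$.

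The stream consists of the first $N$ emissions. Given $X$, it is i.i.d.

The time interval $[0,B]$ is divided into $B$ unit *blocks*. Let $m_j$ be the state after block $j$, and let $A_{ij}$ be the number of emissions of source $i$ in block $j$. We designate $h=\lceil k^{\eta/2}\rceil$ sources as *targets*. Our parameters will always satisfy

$$\lambda_i\ge2\Lambda/k\ \text{ for every target }i,\qquad \Lambda B=O(k\log k).\tag{5}$$

Call a run *regular* if the following three conditions hold.

- Fewer than $N$ items are emitted by time $B$.
- Every target's label is hot.
- During $[0,B]$, no target's label is emitted by noise or by another source.

A run is regular with probability $1-o(1)$. The first condition follows from Markov's inequality. The second follows from the Chernoff bound, since $N/k\ge k^\eta$. The third fails with probability at most $h\Lambda B/U=o(1)$.

### 4.3 The Price of No Over-estimation

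**THEOREM 2.** *Assume (1). For every $r\ge0$, the space needed for error $r$ in random order with no over-estimation is $\Theta(k\log k\,(1+\frac{\log k}{r+1}))$ bits.*

PROOF. The upper bound is (2). For the lower bound, Lemma 1 lets us assume $r\le\ln k$.

Use one block, i.i.d. labels and no noise. Set
$$\mu=10(r+1),\qquad\rho=\tfrac14\ln h,\qquad w=\lfloor k\rho/(4\mu)\rfloor.$$
There are $w$ *warm* sources of rate $\mu$. Each target is the sum of a process of rate $\mu$ and an *extra* process of rate $\rho$. Then $2\Lambda/k\le\rho/2+o(1)$, so (5) holds.

Call a target *quiet* if its extra process is silent during the block. Targets are quiet independently with probability $h^{-1/4}$, so some target is quiet with probability $1-o(1)$. Condition on the set of quiet targets, and let $i$ be the first of them.

During the block, source $i$ is exchangeable with the warm sources. Their labels are independent, so
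$$I(X_i;m_1)\le S'/(w+1).$$

For a reachable state $m$ that has read at most $2\Lambda$ items, let $\Gamma(m)$ be the set of items that occur in *every* input sequence leading to $m$. For other states, let $\Gamma(m)=\emptyset$. Then $|\Gamma(m)|\le2\Lambda$. Apply (3) to the joint law of $(X_i,m_1)$ and the product of its marginals:
$$\Pr[X_i\in\Gamma(m_1)]\le\frac{S'/(w+1)+1}{\ln(U/2\Lambda)}.\tag{6}$$

With probability $1-o(1)$, the run is regular and the block has at most $2\Lambda$ emissions. Suppose that this holds and that $X_i\notin\Gamma(m_1)$. Some sequence of the same length that does not contain $X_i$ also leads to $m_1$. Following that sequence with the actual rest of the stream produces the same output. Since the algorithm never over-estimates, any listed estimate for $X_i$ is at most its count after the block. So the algorithm fails unless $A_{i1}\le r$.

By Chebyshev's inequality, $\Pr[A_{i1}\le r]\le1/8$. The right side of (6) must therefore be at least $2/3-1/8-o(1)$. This gives $S'=\Omega(w\log k)=\Omega(k\log^2k/(r+1))$. □

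### 4.4 Erasing Occurrences

For unrestricted algorithms we use noise, with $n>0$. Put $s=S'/n$.

Let $K(m'\mid m,a)$ be the probability that one block takes state $m$ to $m'$, given that the sources emit the multiset $a$ in it. This is well defined, because the block consists of $a$ and independent noise, in uniformly random order. Write $a+x$ for $a$ with one more copy of $x$, and define
$$D(x;m,a)=\mathrm{KL}\big(K(\cdot\mid m,a+x)\,\big\|\,K(\cdot\mid m,a)\big).$$

**LEMMA 2.** *For all $m$ and $a$, we have $\frac1U\sum_xD(x;m,a)\le s$.*

PROOF. Generate $m'\sim K(\cdot\mid m,a)$. Let $z_x\sim\mathrm{Po}(\nu)$ be the noise count of $x$, and let $\bar z_x=\mathbb E[z_x\mid m']$. The Poisson identity $\mathbb E\,\psi(z_x+1)=\mathbb E[z_x\psi(z_x)]/\nu$ gives
$$K(m'\mid m,a+x)=K(m'\mid m,a)\,\bar z_x/\nu.$$
Hence $\nu D(x;m,a)=\mathbb E[\bar z_x\ln(\bar z_x/\nu)]$.

Any distribution $\pi$ on the nonnegative integers with mean $\bar z$ satisfies
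$$\mathrm{KL}(\pi\|\mathrm{Po}(\nu))=\mathrm{KL}(\pi\|\mathrm{Po}(\bar z))+\bar z\ln(\bar z/\nu)-\bar z+\nu.$$
Apply this to the law of $z_x$ given $m'$, and average over $m'$. We obtain $\nu D(x;m,a)\le I(z_x;m')$. The $z_x$ are independent, so $\sum_xI(z_x;m')\le S'$. Dividing by $\nu U=n$ proves the lemma. □

A *history* is a tuple $\omega=(X,A,m_1,\dots,m_B)$. Let $a_j$ be the multiset emitted by the sources in block $j$. Then
$$\Pr[\omega]=\Pr[X]\ \prod_{i,j}\frac{e^{-\lambda_i}\lambda_i^{A_{ij}}}{A_{ij}!}\ \prod_jK(m_j\mid m_{j-1},a_j).$$
When $A_{ij}=1$, define
$$R_{ij}=\frac{K(m_j\mid m_{j-1},a_j)}{K(m_j\mid m_{j-1},a_j-X_i)}.$$
Changing $A_{ij}$ from 1 to 0, while keeping the rest of $\omega$, divides its probability by $\lambda_iR_{ij}$.

**DEFINITION 4.1.** *Target $i$ is* erasable *in $\omega$ if there is a set $E$ of $2r+1$ blocks such that $A_{ij}=1$ for all $j\in E$ and $\prod_{j\in E}\lambda_iR_{ij}\le h^{1/4}$.*

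**LEMMA 3.** *Assume (5) and $B=o(\log k)$. Suppose there are independent events $G_i$, one for each target, such that*
$$\Pr[G_i]\ge h^{-1/4}\qquad\text{and}\qquad\Pr[i\text{ is erasable}\mid G_i]\ge0.9.$$
*Then the algorithm does not have error $r$.*

PROOF. Call $\omega$ *rich* if at least $h^{1/2}$ targets are erasable in it. Let $M=\sum_i\Pr[G_i]\ge h^{3/4}$. With probability $1-o(1)$, at least $M/2$ of the events $G_i$ occur. By Markov's inequality, with probability at least $0.6$, at most $M/4$ targets satisfy $G_i$ without being erasable. So $\omega$ is rich with probability at least $0.6-o(1)$.

Fix the Poisson processes after time $B$, which are independent of $\omega$. For a target $i$, let $y_i$ be the final estimate for $X_i$ minus the count of $X_i$ in the part of the stream after time $B$. Put $y_i=\infty$ if $X_i$ is not listed. Then $y_i$ depends only on $X$ and $m_B$.

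Call $\omega$ *correct* if $|y_i-\sum_jA_{ij}|\le r$ for every target $i$. A regular run on which the algorithm succeeds has a correct history.

For each rich and correct $\omega$, and each target $i$ erasable in it, choose a set $E$ as in Definition 4.1. Form $\omega'$ by setting $A_{ij}=0$ for $j\in E$. Then $\Pr[\omega']\ge h^{-1/4}\Pr[\omega]$.

The values $y$ are unchanged, while the count of source $i$ has dropped by $2r+1$. Thus $i$ is the *only* target that violates correctness in $\omega'$. So $\omega'$ determines $i$, and it arises from at most $2^B$ pairs $(\omega,i)$. Summing over all pairs gives
$$h^{1/2}\,h^{-1/4}\Pr[\text{rich and correct}]\le2^B\sum_{\omega'}\Pr[\omega']\le2^B.$$
Since $2^Bh^{-1/4}=o(1)$, the algorithm succeeds with probability at most $0.4+o(1)$. □

### 4.5 The Optimality of HotLedger

**THEOREM 3.** *Assume (1). For every $r\ge1$, error $r$ in random order requires $\Omega(k\log k\,(1+\frac{\log\log k}{r}))$ bits.*

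PROOF. By Lemma 1, we may assume $r\le\ln\ln k$. Set
$$B=120r,\qquad\rho=\frac{\ln h}{4B},\qquad n=\lfloor k\rho/5\rfloor.$$
Use i.i.d. labels, noise of total rate $n$, and $n$ warm sources of rate 1. Each target is the sum of a process of rate 1 and an extra process of rate $\rho$. Then $\Lambda=2n+h(1+\rho)$, so (5) holds.

Let $G_i$ be the event that the extra process of target $i$ is silent during $[0,B]$. These events are independent, and each has probability $h^{-1/4}$.

Suppose that $s\le\varepsilon\ln\ln k$, where $\varepsilon=1/2000$. We will verify the remaining hypothesis of Lemma 3. The resulting contradiction shows that $S'>\varepsilon n\ln\ln k$, which is the theorem.

Fix a target $i$ and condition on $G_i$ for the rest of the proof. During $[0,B]$, source $i$ is exchangeable with the warm sources. Fix a block $j$.

*Step 1: the state and the other arrivals reveal little about $X_i$.* Let $Z$ be the labels of the other targets. For $0\le t\le n$, define
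$$\gamma(t)=I\big(X_i;m_{j-1}\ \big|\ Z,\ \text{the labels of }t\text{ specified warm sources}\big).$$
By symmetry, the choice of these sources does not matter. The chain rule over the $n+1$ exchangeable labels gives $\sum_{t=0}^n\gamma(t)\le S'$. The labels are independent and conditioning reduces entropy, so $\gamma$ is nondecreasing. Therefore
$$\gamma(t)\le\frac{S'}{n+1-t}.$$

Let $J$ be the set of warm sources that emit in block $j$. Let $V$ consist of $Z$, the counts $(A_{lj})_{l\ne i}$, and the labels of the sources in $J$. Then $V$ determines the multiset $b$ emitted in block $j$ by the sources other than $i$.

The label $X_i$ is independent of $V$. The counts in block $j$ are independent of $(X,m_{j-1})$. Also, $n-|J|\sim\mathrm{Bin}(n,1/e)$. Using $\mathbb E\frac1{1+\mathrm{Bin}(n,q)}\le\frac1{(n+1)q}$, we get
$$I(X_i;m_{j-1},V)=\mathbb E\,\gamma(|J|)\le\frac{eS'}{n+1}\le es.\tag{7}$$

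*Step 2: a typical occurrence has a small likelihood ratio.* Let $\tau=(\ln k)^{1/3}$. If $X_i$ were independent of $(m_{j-1},V)$, Lemma 2 would bound the probability of $D(X_i;m_{j-1},b)>\tau$ by $s/\tau$. By (3) and (7), its actual probability is at most
$$\frac{es+1}{\ln(\tau/s)}\le3e\varepsilon+o(1)\le9\varepsilon.$$

Given $X_i$, $m_{j-1}$, $V$ and $A_{ij}=1$, the state $m_j$ has law $K(\cdot\mid m_{j-1},b+X_i)$. Call block $j$ *bad* if $A_{ij}=1$ and $\ln R_{ij}>\tau^2$. By (4),
$$\Pr[j\text{ is bad}]\le9\varepsilon+\frac{\tau+1}{\tau^2}\le\frac1{200}.$$

*Step 3: enough occurrences can be erased.* By Markov's inequality, more than $B/8$ blocks are bad with probability at most $0.04$. The number of blocks with $A_{ij}=1$ is $\mathrm{Bin}(B,1/e)$. By Hoeffding's inequality, it is below $B/4$ with probability at most $\exp(-2B(1/e-1/4)^2)\le0.04$.

So with probability at least $0.92$, there are at least $B/8\ge2r+1$ blocks that have $A_{ij}=1$ and are not bad. For any $2r+1$ of them,
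$$\prod_j\lambda_iR_{ij}\le\big((1+\rho)e^{\tau^2}\big)^{2r+1}=k^{o(1)}\le h^{1/4}.$$
Thus $i$ is erasable with probability at least $0.92$, as required. □

## 5. ZIPFIAN STREAMS

The proof of Theorem 3 uses many warm items that repeat early. Zipfian streams with $\alpha<1$ have few such items, and the answer changes.

In this section, $\log^{(j)}k$ is the $j$-fold iterate of $z\mapsto\max(1,\log_2z)$, and $\log^*k$ is the least $j$ for which it equals 1.

**THEOREM 4.** *Assume (1), fix $\alpha\in(0,1)$, and let $U^{1-\alpha}\le k^{1-\eta}$. On i.i.d. Zipfian streams, each fixed error $r\ge0$ takes $\Theta(k\log k\cdot\log^{(2r+1)}k)$ bits. With $Ck$ words, for any sufficiently large constant $C$, the least achievable error is $(\frac12+o(1))\log^*k$.*

We prove the two directions separately. Write $p_i=i^{-\alpha}/\zeta$, where $U^{1-\alpha}\le\zeta\le U^{1-\alpha}/(1-\alpha)$.

### 5.1 The Upper Bound

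The case $r=0$ follows from (2). Otherwise, let $q=2r$ and assume $q+1\le\log^*k$. Put $t_j=\log^{(q+2-j)}k$ for $1\le j\le q+1$. Then $t_{j+1}\le2^{t_j}$, with equality for $j\ge2$. Hence $\sum_j1/t_j=O(1)$.

**Insertion:** Maintain the candidates as in Section 3.1. Level $j\le q$ has a hash function $\phi_j$ with range $[\lceil Tt_{j+1}^2\rceil]$, and a set $Y_j$ that is initially empty. A prefix arrival $x$ visits the levels in order. At the first level with $\phi_j(x)\notin Y_j$, it adds $\phi_j(x)$ to $Y_j$ and stops. If it passes all $q$ levels, its ID is appended to a list, which is level $q+1$.

**Query:** Estimate $c_x$ as $r$ plus the number of copies of $x$ in the list.

PROOF OF THE UPPER BOUND. Each item stops at most once at each of the first $q$ levels. So the estimate is always within $r$ of $c_x$.

The expected number of prefix arrivals that repeat an earlier item is at most $T\sum_ip_i\min(1,Tp_i)$. The ranks $i\le Uk^{-\eta/2}$ have total probability $O(k^{-\eta(1-\alpha)/2})$. Every other rank has $p_i\le k^{\eta/2}/U\le k^{-1-\eta/2}$. So the expected number of repeats is $Tk^{-\Omega(1)}$.

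A first occurrence passes level $j-1$ only if another prefix item has the same $\phi_{j-1}$ value. This has probability at most $1/t_j^2$. Hence, for $j\ge2$, the expected number of arrivals reaching level $j$ is at most $2T/t_j^2$.

The function $d\mapsto d\ln(eF/d)$ is increasing and concave on $[0,F]$. So for $2\le j\le q$, the expected size of level $j$ in bits is
$$O\big(Tt_j^{-2}\log(2t_jt_{j+1})\big)=O(T/t_j).$$
The list takes $O(T/t_{q+1})$ bits in expectation, because $t_{q+1}=\log_2k$. Level 1 takes $O(Tt_1)$ bits.

The total is $O(Tt_1)$ in expectation. We abort if it exceeds ten times this bound, which happens with probability at most $1/10$. This gives $O(k\log k\cdot\log^{(2r+1)}k)$ bits, with a constant independent of $r$. For $r=\lfloor(\log^*k-1)/2\rfloor$ we have $t_1\le2$, so $O(k)$ words suffice. □

### 5.2 The Lower Bound

PROOF OF THE LOWER BOUND. Let $B=2r+1$. We may assume $B\le\log^*k$. Use one source for each rank, let the labels be a uniform permutation, and set
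$$\Lambda=\frac{k\ln h}{16B},\qquad\lambda_i=\Lambda(p_i-p_U),\qquad\nu=\Lambda p_U.$$
The resulting stream is exactly Zipfian, and $n=U\nu\ge(1-\alpha)\Lambda$.

We have $p_U\le1/U\le1/k$ and $k/\zeta\ge(1-\alpha)k^\eta$. So there are $\Omega((k/\zeta)^{1/\alpha})\ge h$ ranks with $3/k\le p_i\le4/k$. Choose $h$ of them as targets. Their rates satisfy
$$1\le\frac{2\Lambda}k\le\lambda_i\le\frac{\ln h}{4B},$$
so (5) holds. Let $G_i$ be the event that $A_{ij}=1$ for all $j$. These events are independent, and $\Pr[G_i]=(\lambda_ie^{-\lambda_i})^B\ge h^{-1/4}$.

Fix a target $i$ and condition on $G_i$. With probability $1-o(1)$, at most $U/2$ other sources emit during $[0,B]$. Condition further on such a count matrix $A$, and on the labels of those other sources. The multiset $b_j$ that they emit in block $j$ is now fixed. The label $x=X_i$ is uniform on at least $U/2$ values.

Let $P$ be the resulting law of $(x,m_1,\dots,m_B)$. Let $Q$ be the law under which $x$ is uniform on $[U]$ and, independently of $x$, the states follow the kernels $K(\cdot\mid m_{j-1},b_j)$. Put $\Pi_j=R_{i1}\cdots R_{ij}$, with $\Pi_0=1$. Then
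$$P(x,m_1,\dots,m_j)\le2\,\Pi_j\,Q(x,m_1,\dots,m_j).\tag{8}$$

Define $\theta=1+20B(2s+1)$, $\beta_0=1$, and $\beta_j=\exp(\theta\beta_{j-1})$. By (8) and Lemma 2,
$$\mathbb E_P\big[\mathbf 1\{\Pi_{j-1}\le\beta_{j-1}\}\,D(x;m_{j-1},b_j)\big]\le2\beta_{j-1}s.$$
Also $\ln(\beta_j/\beta_{j-1})\ge(\theta-1)\beta_{j-1}$. Applying (4) to the transition in block $j$ gives
$$P\big(\Pi_{j-1}\le\beta_{j-1},\ \Pi_j>\beta_j\big)\le\frac{2\beta_{j-1}s+1}{(\theta-1)\beta_{j-1}}\le\frac1{20B}.$$
Thus $\Pi_B\le\beta_B$ with probability at least $0.95$.

Note that $\lambda_i^B\le h^{1/8}$. If also $\beta_B\le h^{1/8}$, then $i$ is erasable with probability at least $0.95-o(1)$ given $G_i$, and Lemma 3 applies. So an algorithm with error $r$ must have $\beta_B>h^{1/8}$.

Since $2\theta\le e^\theta$, we have $2\theta\beta_j\le\exp(2\theta\beta_{j-1})$. Writing $\exp^{(B)}$ for the $B$-fold exponential, we conclude that
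$$\exp^{(B)}(2\theta)\ge k^{\eta/16},\qquad\text{where }\theta=O\Big(B+\frac{B^2S'}{k\log k}\Big).$$
For fixed $B$, this gives $S=\Omega(k\log k\cdot\log^{(B)}k)$. If instead $S=O(k\log k)$, then $\theta=O(B^2)$, so $\log^*k\le B+\log^*B+O(1)$. This gives $r\ge(\frac12-o(1))\log^*k$. □

**COROLLARY 1.** *Assume (1). Counting all hot items exactly in random order takes $\Theta(k\log^2k)$ bits.*

PROOF. The upper bound is (2). For the lower bound, take $\alpha=1-\eta/2$. Then $U^{1-\alpha}\le k^{1/2}\le k^{1-\eta}$, so Theorem 4 applies with $r=0$. □

## 6. CONSEQUENCES FOR HEAVYGUARDIAN

By Theorem 1 of [1], estimates read from the heavy part of basic HeavyGuardian never exceed the true frequencies. Theorem 2 above therefore applies to it. Under (1), with $O(k)$ words, its error is $\Omega(\log k)$ on some i.i.d. stream. No choice of decay base, bucket size or eviction rule avoids this while keeping that guarantee. The frozen summary already attains the bound.

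Dropping the guarantee allows error $O(\log\log k)$ in the same asymptotic space. Theorem 3 shows that this is the limit for every algorithm, including the fingerprint version of HeavyGuardian and any use of its light part. Even on the Zipfian streams of Theorem 4, $O(k)$ words cannot give bounded error for all hot items.

These results are asymptotic and concern the largest error over the hot items. We make no claim about average relative error, update speed, or the best error on Zipfian streams with skewness at least 1.

## 7. CONCLUSION

In a random-order stream, the cost of counting hot items lies in their first few occurrences. For stream lengths and universes in the range (1), we determined this cost up to constant factors for every additive error. With $O(k)$ words, the best error is $\Theta(\log k)$ without over-estimation and $\Theta(\log\log k)$ in general. On i.i.d. Zipfian streams with fixed skewness below 1 and polynomially many hot items, it is $(\frac12+o(1))\log^*k$.

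## 8. REFERENCES

[1] T. Yang, J. Gong, H. Zhang, L. Zou, L. Shi, and X. Li. HeavyGuardian: Keep and guard hot items in data streams. Manuscript; published as "HeavyGuardian: Separate and guard hot items in data streams" in *Proc. KDD*, 2018.

[2] A. Metwally, D. Agrawal, and A. El Abbadi. Efficient computation of frequent and top-k elements in data streams. In *Proc. ICDT*, 2005.

[3] J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 1982.

[4] R. Berinde, P. Indyk, G. Cormode, and M. J. Strauss. Space-optimal heavy hitters with strong error bounds. *ACM TODS*, 35(4), 2010.

[5] A. Bhattacharyya, P. Dey, and D. P. Woodruff. An optimal algorithm for ℓ1-heavy hitters in insertion streams and related problems. arXiv:1603.00213, 2016.

[6] P. Indyk, S. Narayanan, and D. P. Woodruff. Frequency estimation with one-sided error. In *Proc. SODA*, 2022.

[7] E. D. Demaine, A. López-Ortiz, and J. I. Munro. Frequency estimation of internet packet streams with limited space. In *Proc. ESA*, 2002.

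[8] M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *Proc. FOCS*, 2020.

[9] S. Lovett and J. Zhang. Streaming lower bounds and asymmetric set-disjointness. In *Proc. FOCS*, 2023.

[10] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283, 2024.

[11] Y. Ben Mazziane, V. Kumar B. R., and O. Marfoq. Elastic Sketch under random stationary streams: Limiting behavior and near-optimal configuration. arXiv:2603.16786, 2026.

[12] L. Schmierer and I.-O. Bercea. The heavy hitter oracle: Enhancing frequency estimation in skewed data streams. arXiv:2611.39793, 2026.

[13] C. Estan and G. Varghese. New directions in traffic measurement and accounting: Focusing on the elephants, ignoring the mice. *ACM TOCS*, 21(3), 2003.

[14] Y. Zhou, T. Yang, J. Jiang, B. Cui, M. Yu, X. Li, and S. Uhlig. Cold Filter: A meta-framework for faster and more accurate stream processing. In *Proc. SIGMOD*, 2018.

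[15] Y. Lu, A. Montanari, B. Prabhakar, S. Dharmapurikar, and A. Kabbani. Counter Braids: A novel counter architecture for per-flow measurement. In *Proc. SIGMETRICS*, 2008.

[16] Y. Minsky, A. Trachtenberg, and R. Zippel. Set reconciliation with nearly optimal communication complexity. *IEEE Transactions on Information Theory*, 2003.

[17] B. Chazelle, J. Kilian, R. Rubinfeld, and A. Tal. The Bloomier filter: An efficient data structure for static support lookup tables. In *Proc. SODA*, 2004.

[18] M. Sağlam and G. Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. In *Proc. FOCS*, 2013.

[19] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

[20] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman. Exact and approximate membership testers. In *Proc. STOC*, 1978.
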